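# Curved but Covered – The Asymptotically Sharp Remez Inequality on High-Dimensional Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how large a polynomial of degree $n$ can be on a $d$-dimensional box if its modulus is at most one on a fraction $\alpha$ of the volume. Write the answer as a Chebyshev value $T_n(k)$, so that $k$ acts as an enlargement factor. The Brudnyi–Ganzburg inequality of 1973 gives a factor linear in $d$. We prove that the minimum factor is $(1+o(1))\sqrt{3d}/\psi(\alpha)$ as $d\to\infty$, uniformly in the degree, where $\psi(\alpha)$ is the $\alpha$-quantile of the modulus of a standard Gaussian. We also determine the factor up to absolute constants for all $n$, $d$ and $\alpha$. Finally, we lower the factor $n$ in the Carbery–Wright anti-concentration inequality to the optimal $\sqrt n$, both for boxes and for Gaussian inputs.

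## 1 Introduction

Guarantees for learned components often concern volume, while safety concerns every point. For axis-aligned rectangles, Schuster et al. [18] connected the two: a prediction whose Intersection-over-Union (IoU) with the ground truth is at least $\alpha$ covers it after enlargement by $(2-\alpha)/\alpha$. Their argument keeps only the intersection, passes to *a single line segment*, and finds a worst case that *deviates in one direction only*.

In this paper, we carry their covering question to a classical extremal problem, the *Remez problem on a box*. The ground truth is a box in $\mathbb R^d$, and the prediction is a curved region $\{|f|\le1\}$ defined by a polynomial. For $d=1$, the required factor is again $(2-\alpha)/\alpha$ [17]. For large $d$, the general upper bound [5] has order $d$, whereas slabs require only order $\sqrt d$. Our key contribution is to close this gap, including the leading constant: asymptotically, the worst case is a slab orthogonal to the main diagonal.

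Subsequently, we turn to the probability that a polynomial is small. The Carbery–Wright inequality [6] bounds it by $Cn\varepsilon^{1/n}$, and its Gaussian case is a standard tool, for instance in invariance principles [14]. We show that the correct bound for boxes and Gaussians is $C\sqrt n\,\varepsilon^{1/n}$.

Section 2 discusses related work, and Section 3 recalls the segment-based approach. Section 4 derives the enlargement factor, and Section 5 treats anti-concentration. Section 6 compares the bounds, and Section 7 lists remaining questions. The lemmas are proved in the appendix.

## 2 Related Work

Brudnyi and Ganzburg [5] extended the inequality of Remez [17] to convex bodies. Their bound is attained on cones, which leaves open the constant for a given body such as the cube. Refinements in fixed dimension appear in [9,12]. Dimension-free distributional estimates began with Bourgain [4] and were sharpened in [6,8,15]. These hold for all log-concave measures, so they cannot distinguish a box from a cone.

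For $n\le d$, combining [6] with a Legendre expansion gives a factor $O(\sqrt{nd}/\alpha)$ on the box, which returns to order $d$ as the degree grows. To our knowledge, no $o(d)$ bound valid for all degrees was known. Stronger results exist for special sets, namely product sets [2] and symmetric convex sets under Gaussian measure [13].

We borrow several techniques. Moment comparisons with constant $(q/p)^{n/2}$ are known for holomorphic polynomials in rotation-invariant *complex* variables, through the work of Weissler [20], Janson [10] and Bayart [1]. Our Lemma 2 is a counterpart for real variables. Rotating all coordinates by a common angle to obtain a trigonometric polynomial appears in [7,11]. The likelihood expansion in Theorem 1 is Le Cam's local asymptotic normality [19].

## 3 Segment-Based Enlargement of Polynomial Regions

By affine invariance, we take the box to be $Q=[-1,1]^d$. Let $\mu$ be its uniform probability measure, and let $X$ have law $\mu$. Throughout, $f$ is a nonzero real polynomial of total degree at most $n$, where $n\ge1$, and
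$$g=|f|^{1/n}.$$
Every positive power of $g$ is continuous on $\mathbb C^d$ and subharmonic in each variable. We write $\|U\|_p=(\mathbb E|U|^p)^{1/p}$ for all $p>0$.

The zeros of the Chebyshev polynomial $T_n$ are symmetric and lie in $(-1,1)$, so $T_n(k)/k^n$ is nondecreasing for $k\ge1$. Hence
$$k^n\le T_n(k)<(2k)^n,\qquad \lambda^nT_n(k)\le T_n(\lambda k)\qquad(k,\lambda\ge1).\tag{1}$$

**Definition 1.** The *$k$-expansion* of the region $\{|f|\le1\}$ is $\{|f|\le T_n(k)\}$. For $\alpha\in(0,1)$, the *enlargement factor* $k_n(d,\alpha)$ is the least $k\ge1$ such that the $k$-expansion covers $Q$ whenever $\mu\{|f|\le1\}\ge\alpha$.

If $f$ is $T_n$ composed with an affine function, the region is a slab, and its $k$-expansion is the concentric slab $k$ times as wide. As in [18], an IoU of at least $\alpha$ with $Q$ implies the condition on $\mu$.

We use three known results.

1. **Segments** [17]. If $|f|\le1$ on a fraction at least $a$ of a line segment, then on the whole segment
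$$|f|\le T_n\Big(\frac{2-a}{a}\Big).\tag{2}$$
2. **Convex bodies** [5]. If $\mu\{|f|\le1\}\ge\alpha$, then (2) holds on $Q$ with $a=1-(1-\alpha)^{1/d}$.
3. **Small values** [6, Theorem 8 with $q=1$]. There is an absolute constant $C_0$ such that, under every log-concave probability measure,
$$\mathbb P(g\le t)\cdot\mathbb Eg\le C_0t\qquad(t>0).\tag{3}$$

The second result applies (2) to segments issuing from the point to be covered, and this choice of segments can give nothing better. Indeed, delete from $Q$ a corner subcube of measure $1-\alpha$. Every segment from that corner meets the remaining set in a fraction at most $1-(1-\alpha)^{1/d}$. We will therefore move the point before drawing the segment.

## 4 Mathematically Associating Overlap and Coverage on a Box

Define $\psi(\alpha)>0$ by $\mathbb P(|Z|\le\psi(\alpha))=\alpha$ for a standard Gaussian $Z$, and put $L=\ln\frac1{1-\alpha}$. Up to absolute constants, $\psi(\alpha)$ equals $\alpha$ when $\alpha\le\frac12$ and $\sqrt L$ when $\alpha\ge\frac12$.

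**Question 1.** How does $k_n(d,\alpha)$ grow with the dimension, and can a high degree make it substantially larger than the factor that slabs require?

We begin with the special case that turns out to be asymptotically extremal.

**Example 1.** Let $\sigma(x)=x_1+\dots+x_d$, and choose $w$ with $\mu\{|\sigma|\le w\}=\alpha$. Which factor does $f=T_n(\sigma/w)$ require?

*(Solution to Example 1)* The region is the slab $\{|\sigma|\le w\}$, and $\sigma$ reaches $d$ at a corner. The factor is thus $d/w$ for every $n$. By the central limit theorem, $w/\sqrt{d/3}\to\psi(\alpha)$, so
$$k_n(d,\alpha)\ge \frac dw=(1+o(1))\frac{\sqrt{3d}}{\psi(\alpha)}.\tag{4}$$
For $\alpha\ge\frac12$, Hoeffding's inequality gives $w\le2\sqrt{dL}$. The density of $\sigma(X)$ is symmetric and unimodal, so $t\mapsto\mu\{|\sigma|\le t\}$ is concave, and $w(\alpha)\le2\alpha\,w(\frac12)$ for $\alpha\le\frac12$. Therefore $d/w\ge c\sqrt d/\psi(\alpha)$ for all $d$ and $\alpha$, with an absolute $c>0$. ∎

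The general case needs four lemmas. The first enlarges every side of a box about its center, by the same factor, into an ellipse in the complex plane. The cost is that of a single coordinate.

**Lemma 1.** Let $r_1,\dots,r_d\ge0$ be random variables with finite moments. Let $\theta_1,\dots,\theta_d$ be independent uniform angles, independent of the $r_j$. Define $W(R)\in\mathbb C^d$ by
$$W_j(R)=\frac{r_j}2\big(Re^{i\theta_j}+R^{-1}e^{-i\theta_j}\big).$$
Then $\|g(W(R))\|_p\le R\,\|g(W(1))\|_p$ for all $R\ge1$ and $p>0$.

**Lemma 2.** For $0<p\le q<\infty$, we have $\|g(X)\|_q\le11\sqrt{q/p}\;\|g(X)\|_p$.

The third lemma says that a value of order $\sqrt d$ survives bounded, centered noise. This is what lets us move the point.

**Lemma 3.** Let $\alpha,\eta\in(0,1)$, $c>0$ and $d\ge4^8$. Suppose that $\mu\{|f|\le1\}\ge\alpha$ and that $g(x)\ge c\sqrt d$ at some $x\in Q$. Let $N$ have independent, real, mean-zero coordinates with $|N_j|\le5$. Then for some $b\in[1,1+\eta]$,
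$$\mathbb E\ln^+\frac{g(x)}{g(x+bN)}\le\frac{C(\alpha,\eta,c)}{\ln d}.$$

The fourth joins a uniform point to the noisy point by a segment along which the distribution initially changes slowly.

**Lemma 4.** Let $\tau\in C_c^\infty(-1,1)$ satisfy $0\le\tau\le2$ and $\mathbb E\tau(X_1)=1$. There are $\eta\in(0,1)$ and $s_0,C>0$, depending only on $\tau$, with the following property. For each $\xi\in[-1,1]$ there is a mean-zero variable $N_1$, with $|N_1|\le5$, such that for every $b\in[1,1+\eta]$ one can couple $X_1$ with a variable $V_1$ so that:

- $V_1$ has the law of $\xi+bN_1$;
- for $|s|\le s_0$, the variable $(1-s)X_1+sV_1$ has density $1-s\xi\tau'+s^2\beta_s$ with respect to the uniform law on $[-1,1]$, where $|\beta_s|\le C$.

We can now answer Question 1.

**Theorem 1.**

(a) There are absolute constants $c,C>0$ such that, for all $n,d\ge1$ and $\alpha\in(0,1)$,
$$c\Big(1+\frac{\sqrt d}{\psi(\alpha)}\Big)\le k_n(d,\alpha)\le C\Big(1+\frac{\sqrt d}{\psi(\alpha)}\Big).$$

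(b) For every $\alpha\in(0,1)$,
$$\lim_{d\to\infty}\ \sup_{n\ge1}\ \Big|\frac{k_n(d,\alpha)}{\sqrt{d}}-\frac{\sqrt3}{\psi(\alpha)}\Big|=0.$$

*Proof.* Both lower bounds follow from Example 1 and $k_n\ge1$. We obtain the upper bound in (a) from moments. For (b), we construct a segment with large overlap and apply (2).

**Part (a).** Suppose that $\mu\{g\le1\}\ge\alpha$, and let $M=\max_Qg$. By (1), it suffices to show $M\le C(1+\sqrt d/\psi(\alpha))$.

If $\mu\{g\le M/6\}\ge1-2^{-d}$, the Brudnyi–Ganzburg inequality with $a=\frac12$ would give $M^n\le T_n(3)(M/6)^n<M^n$. Hence $\mu\{g>M/6\}>2^{-d}$, so $M\le12\|g(X)\|_d$. By Lemma 2,
$$M\le132\max\big(1,\sqrt{d/p}\big)\,\|g(X)\|_p\qquad(p>0).\tag{5}$$

For $\alpha\le\frac12$, take $p=1$ and use $\mathbb Eg(X)\le C_0/\alpha$, which follows from (3).

For $\alpha\ge\frac12$, take $p=L/12$. Lemma 2 gives $\|g(X)\|_{2p}\le16\|g(X)\|_p$. Applying the Cauchy–Schwarz inequality on $\{g>1\}$, we get
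$$\mathbb Eg(X)^p\le1+16^pe^{-L/2}\,\mathbb Eg(X)^p\le1+2^{-1/4}\,\mathbb Eg(X)^p.$$
Thus $\|g(X)\|_p\le7^{12/L}\le7^{18}$, and (5) completes this part.

**Part (b).** Write $\psi=\psi(\alpha)$, and suppose that the upper bound fails. Then there are $\gamma>1$ and a sequence $d\to\infty$, with $n$, $f$ and $x\in Q$ depending on $d$, such that $\Omega=Q\cap\{|f|\le1\}$ satisfies $\mu(\Omega)\ge\alpha$ and
$$|f(x)|>T_n\big(\gamma\sqrt{3d}/\psi\big).\tag{6}$$
By (1), $g(x)\ge\sqrt d/\psi$. Passing to a subsequence, we may assume that $\frac1d\sum_jx_j^2\to v\in[0,1]$.

*Moving the point.* The function $\frac32(1-y^2)$ vanishes at $\pm1$ and has mean $1$ on $[-1,1]$. Its derivative has mean square $3$. Compressing, mollifying and renormalizing it gives functions $\tau$ as in Lemma 4 with $J=\mathbb E\tau'(X_1)^2$ arbitrarily close to $3$. Fix such a $\tau$ and an $\varepsilon>0$ with
$$e^{2\varepsilon}\sqrt J<\gamma\sqrt3.\tag{7}$$
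Take independent $N_j$ from Lemma 4 with $\xi=x_j$. Choose $b$ by Lemma 3, and then take independent pairs $(X_j,V_j)$ from Lemma 4. Markov's inequality gives
$$\mathbb P\big(g(V)\ge e^{-\varepsilon}g(x)\big)\to1.\tag{8}$$

*The distribution along the line.* Parametrize the line through $X$ and $V$ by
$$P(t)=(1-s)X+sV,\qquad s=t/\sqrt{Jd}.$$
For $t$ in a fixed bounded range and $d$ large, $P(t)$ has a product density $D_t$ with respect to $\mu$. Put $G(y)=-(Jd)^{-1/2}\sum_jx_j\tau'(y_j)$. By Lemma 4,
$$\ln D_t(y)=tG(y)-\frac{s^2}2\sum_jx_j^2\tau'(y_j)^2+s^2\sum_j\beta_{j,s}(y_j)+O(d^{-1/2}).$$
Under $\mu$, the second and third terms have variance $O(1/d)$. The mean of the second tends to $-t^2v/2$. The third has mean zero, because each density integrates to one and $\tau'$ has mean zero. Hence $\ln D_t-(tG-t^2v/2)\to0$ in probability.

The variable $G$ is a sum of independent centered terms of size $O(d^{-1/2})$. It therefore converges in law to $\sqrt v\,Z$, and $e^{tG}$ is bounded in $L^2(\mu)$. The integral $\int D_t^2\,d\mu=(1+O(1/d))^d$ is also bounded. By uniform integrability,
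$$D_t-e^{tG-t^2v/2}\to0\quad\text{in }L^1(\mu).\tag{9}$$

*The overlap.* For fixed $A>0$, let $\ell$ be the length of $\{t\in[-A,A]:P(t)\in\Omega\}$. Fubini's theorem, (9) and dominated convergence give
$$\mathbb E\ell=\int_\Omega\Phi_A(G)\,d\mu+o(1),\qquad\Phi_A(z)=\int_{-A}^Ae^{tz-t^2v/2}\,dt.$$
The function $\Phi_A$ is positive, even and increasing in $|z|$. Since $\mu(\Omega)\ge\alpha$, the integral over $\Omega$ is at least $\int_0^\alpha\Phi_A(q_d(u))\,du$, where $q_d$ is the quantile function of $|G|$. These quantiles converge to $\sqrt v\,\psi(u)$, so Fatou's lemma yields
$$\liminf_{d\to\infty}\mathbb E\ell\ge\int_0^\alpha\Phi_A\big(\sqrt v\,\psi(u)\big)\,du.$$

If $v=0$, the right side equals $2A\alpha$. If $v>0$, substitute $z=\psi(u)$, so that $du=\sqrt{2/\pi}\,e^{-z^2/2}dz$. As $A\to\infty$, the value $\Phi_A(\sqrt v\,z)$ increases to $\sqrt{2\pi/v}\,e^{z^2/2}$, so the right side tends to $2\psi/\sqrt v\ge2\psi$.

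In both cases we can fix $A$ with $\liminf\mathbb E\ell>2\psi e^{-\varepsilon}$. Because $\ell\le2A$, the probability that $\ell\ge2\psi e^{-\varepsilon}$ is then bounded away from zero for large $d$.

*Enlarging the segment.* By (8), for large $d$ some outcome satisfies both $\ell\ge2\psi e^{-\varepsilon}$ and $g(V)\ge e^{-\varepsilon}g(x)$. The segment $\{P(t):-A\le t\le\sqrt{Jd}\}$ ends at $V$, and $|f|\le1$ on a fraction at least
$$a=\frac{2\psi e^{-\varepsilon}}{\sqrt{Jd}+A}$$
of it. By (2) and (1),
$$|f(x)|\le e^{\varepsilon n}\,T_n\Big(\frac{2-a}a\Big)\le T_n\Big(\frac{e^{2\varepsilon}(\sqrt{Jd}+A)}{\psi}\Big).$$
In view of (7), this contradicts (6) for large $d$. ∎

## 5 Connecting Enlargement with Anti-Concentration

For every log-concave random vector $U$, Carbery and Wright [6] proved that
$$\mathbb P\big(|f(U)|\le\varepsilon\|f(U)\|_2\big)\le Cn\,\varepsilon^{1/n}.$$
The enlargement in Lemma 1 gives the optimal dependence on the degree for boxes and Gaussians.

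**Theorem 2.** Let $U$ be uniform on $Q$ or standard Gaussian in $\mathbb R^d$. For all $\varepsilon>0$,
$$\mathbb P\big(|f(U)|\le\varepsilon\|f(U)\|_2\big)\le C\sqrt n\,\varepsilon^{1/n}.\tag{10}$$
In each case, the supremum of the left side over $d$ and $f$ is at least $c\min(1,\sqrt n\,\varepsilon^{1/n})$. Here $c,C>0$ are absolute. Moreover, in the Gaussian case, for all $0<p\le q<\infty$,
$$\|f(U)\|_q\le\Big(\sqrt{q/p}+\sqrt{q/p-1}\Big)^n\|f(U)\|_p.\tag{11}$$

*Proof.* We start with (11). The constant depends only on $q/p$, so it suffices to show $\|g(U)\|_q\le R\|g(U)\|_p$, where
$$\lambda=\sqrt{q/p},\qquad\lambda'=\sqrt{\lambda^2-1},\qquad R=\lambda+\lambda'.$$
Let $Z,Z'$ be independent standard Gaussian vectors, and write $Z_j+iZ_j'=r_je^{i\theta_j}$. In Lemma 1 we then have $W(1)=Z$ and $W(R)=\lambda Z+i\lambda'Z'$.

For $t>1$, put $h=g^{p/t}$ and $\varphi(y)=\mathbb Eh(\lambda y+i\lambda'Z')$. Subharmonicity in each variable gives, for $y\in\mathbb R^d$,
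$$h(y)\le\mathbb Eh\big(y+\lambda'(Z+iZ')\big)=\mathbb E\varphi\big(\lambda^{-1}y+\sqrt{1-\lambda^{-2}}\,Z\big).$$
By Nelson's theorem [16], the operator applied to $\varphi$ on the right is a contraction from $L^t$ to $L^{1+\lambda^2(t-1)}$ of Gaussian measure. Together with Jensen's inequality, this gives $\|h(U)\|_{1+\lambda^2(t-1)}\le\|h(W(R))\|_t$. By Lemma 1,
$$\|g(U)\|_{p(1+\lambda^2(t-1))/t}\le\|g(W(R))\|_p\le R\,\|g(U)\|_p.$$
Letting $t\to\infty$ proves (11).

By (11) or Lemma 2, in both cases $\|f(U)\|_2^{1/n}=\|g(U)\|_{2n}\le11\sqrt{2n}\;\mathbb Eg(U)$. Now (3) gives (10).

For sharpness in the Gaussian case, take $f=x_1^n$. Since $\|f(U)\|_2^2=(2n-1)!!\ge(n/e)^n$, the probability in (10) is at least
$$\mathbb P\big(|U_1|\le\varepsilon^{1/n}\sqrt{n/e}\big)\ge c\min(1,\sqrt n\,\varepsilon^{1/n}).$$
For the box, take $f=(\sigma/\sqrt{d/3})^n$ and let $d\to\infty$. The normalized sum converges to a standard Gaussian in law and in all moments, so the same bound follows. ∎

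## 6 Evaluation

Table 1 compares the factor for a segment with the leading terms of the two bounds for a box. All entries are evaluations of the formulas above.

**Table 1.** Enlargement factors. The last two rows give leading terms as $d\to\infty$.

| $\alpha$ | 0.1 | 0.3 | 0.5 | 0.7 | 0.9 |
|---|---|---|---|---|---|
| Segment, $(2-\alpha)/\alpha$ | 19.00 | 5.67 | 3.00 | 1.86 | 1.22 |
| Brudnyi–Ganzburg, $2d/L$ | $18.98\,d$ | $5.61\,d$ | $2.89\,d$ | $1.66\,d$ | $0.87\,d$ |
| Theorem 1, $\sqrt{3d}/\psi(\alpha)$ | $13.78\sqrt d$ | $4.50\sqrt d$ | $2.57\sqrt d$ | $1.67\sqrt d$ | $1.05\sqrt d$ |

We note three points.

1. The factor enters through $T_n$, so for fixed $\alpha$ the bound on $\max_Q|f|$ improves by a factor $(c_\alpha d)^{n/2}$.
2. The last row is independent of the degree. To leading order, a curved region needs no more enlargement than a slab.
3. The last row is not a certified value for any particular $d$. In a given dimension, the applicable guarantee is Theorem 1(a), whose constants we have not optimized.

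## 7 Concluding Remarks

We determined the Remez enlargement factor of a box up to absolute constants for all parameters, and with its exact leading constant in high dimension. As for the rectangles of [18], the decisive estimate is the factor $(2-a)/a$ on one segment, and the asymptotic worst case varies in one direction only. Enlarging all coordinates at once also gave the optimal degree dependence in the Carbery–Wright inequality for boxes and Gaussians.

Several questions remain. (a) Find the exact value of $k_n(d,\alpha)$ in a fixed dimension $d\ge2$. (b) Determine the rate of convergence in Theorem 1(b). (c) Decide whether slabs are extremal, up to an absolute constant, for every convex body. (d) Find the best constant in (11).

## A Appendix

### A.1 Proof of Lemma 1

Fix the $r_j$ and $\theta_j$. Let $F(\omega)$ be the value of $f$ at the point with coordinates $\frac{r_j}2(\omega e^{i\theta_j}+\omega^{-1}e^{-i\theta_j})$. Since $f$ has total degree at most $n$, the function $\omega^nF(1/\omega)$ is a polynomial. The circular means of $|\omega^nF(1/\omega)|^{p/n}$ are therefore nondecreasing in the radius. Comparing the radii $1/R$ and $1$ gives
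$$\int_0^{2\pi}|F(Re^{it})|^{p/n}dt\le R^p\int_0^{2\pi}|F(e^{it})|^{p/n}dt.$$
Adding $t$ to every $\theta_j$ preserves their joint law, so taking expectations proves the lemma. ∎

### A.2 From Ellipses to Circles

For $\rho>1$ and $|z|<\rho$, let
$$\kappa_z(\theta)=1+2\operatorname{Re}\sum_{m\ge1}(z/\rho)^me^{-im\theta}\tag{12}$$
be the Poisson kernel of the disc of radius $\rho$. Angular integrals below are taken with respect to $d\theta/2\pi$. Put $\bar\kappa=\mathbb E\kappa_{X_1}$, and let $Y$ have independent coordinates on the circle $|z|=\rho$, each with angular density $\bar\kappa$.

**Lemma 5.** For every $p>0$, we have $\|g(Y)\|_p\le e(\rho+1)\,\|g(X)\|_p$.

*Proof.* In Lemma 1, take $R=e(\rho+1)$ and $r_j=(1-\zeta_j^2)^{1/2}$, where the $\zeta_j$ are independent and uniform on $[-1,1]$. By Archimedes' theorem, $(r_j\cos\theta_j,r_j\sin\theta_j,\zeta_j)$ is uniform on the unit sphere, so $W(1)$ has law $\mu$. Also, $\mathbb E\ln(r_j/2)=-1$.

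We compare logarithmic potentials in one coordinate. Given $r_1>0$, write $z=\frac{r_1}2(w+1/w)$ with $|w|\ge1$, and put $\omega=Re^{i\theta_1}$. Then
$$z-W_1(R)=\frac{r_1}2(w-\omega)\Big(1-\frac1{w\omega}\Big).$$
The average of $\ln|z-W_1(R)|$ over $\theta_1$ is thus $\ln(r_1/2)+\max(\ln|w|,\ln R)$. The same formula holds with $R$ replaced by $1$. Writing $\Lambda(z)=\mathbb E\ln|z-X_1|$, we obtain
$$\mathbb E\ln|z-W_1(R)|\ge\max\big(\Lambda(z),\ln(\rho+1)\big).$$
For $|z|\ge R$, the left side equals $\Lambda(z)$, because $|w|\ge|z|$.

By the Poisson formula, $\mathbb E\ln|z-Y_1|$ equals $\Lambda(z)$ for $|z|>\rho$. For $|z|<\rho$, it equals $\mathbb E\ln|\rho-\bar zX_1/\rho|\le\ln(\rho+1)$. Hence
$$D(z)=\mathbb E\ln|z-W_1(R)|-\mathbb E\ln|z-Y_1|$$
is integrable, compactly supported and nonnegative almost everywhere. For every smooth subharmonic $h$ on $\mathbb C$,
$$\mathbb Eh(W_1(R))-\mathbb Eh(Y_1)=\frac1{2\pi}\int_{\mathbb C}D\,\Delta h\ge0.$$
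Mollification extends the inequality to continuous subharmonic $h$. Applying it one coordinate at a time gives $\mathbb Eg(Y)^p\le\mathbb Eg(W(R))^p$, and Lemma 1 finishes the proof. ∎

### A.3 Proof of Lemma 2

Put $u=2q/p\ge2$ and $\rho=1+\sqrt{2u}$. For $y\in[-1,1]$, we have $|y^m-\mathbb EX_1^m|\le1$. Also, $\bar\kappa\ge(\rho-1)/(\rho+1)$. Parseval's identity gives
$$\int\frac{(\kappa_y-\bar\kappa)^2}{\bar\kappa}\le\frac{\rho+1}{\rho-1}\cdot\frac2{\rho^2-1}=\frac1u.$$

For a real function $h$ on the circle, let $Kh(y)=\int h\,\kappa_y$. Let $m_h$ and $s_h$ be the mean and standard deviation of $h(Y_1)$. Then $Kh(X_1)$ has mean $m_h$, and the Cauchy–Schwarz inequality gives $|Kh-m_h|\le s_h/\sqrt u$.

For a uniform random sign $\epsilon$, Bonami's two-point inequality [3] states that $\|a+\epsilon b\|_u^2\le a^2+(u-1)b^2$ for real $a,b$. By convexity and this inequality,
$$\|Kh(X_1)\|_u\le\big\|m_h+\epsilon s_h/\sqrt u\big\|_u\le(m_h^2+s_h^2)^{1/2}=\|h(Y_1)\|_2.$$
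Since $u\ge2$, Minkowski's integral inequality shows that $K^{\otimes d}$ is also a contraction from $L^2$ to $L^u$.

For $h=g^{p/2}$, subharmonicity in each variable gives $h\le K^{\otimes d}h$ on $Q$. Hence $\|g(X)\|_q\le\|g(Y)\|_p$. Lemma 5 completes the proof, because $e(\rho+1)=2e(1+\sqrt{q/p})\le11\sqrt{q/p}$. ∎

### A.4 Proof of Lemma 3

We first bound $g$ under much larger, complex noise. Put $B=d^{1/4}$ and $\rho=12\sqrt d$. If a complex random variable $z$ satisfies $|z|\le6B$ and $|\mathbb Ez|\le1$, then (12) gives
$$|\mathbb E\kappa_z-1|\le\frac2\rho+4\Big(\frac{6B}\rho\Big)^2\le\frac2{\sqrt d}.$$
This applies to $z=X_j$, and also to $z=x_j+bN_j$ for every $b\in\mathbb C$ with $|b|=B$. The densities $\kappa^{(j)}=\mathbb E\kappa_{x_j+bN_j}$ therefore satisfy
$$\int\frac{(\kappa^{(j)})^2}{\bar\kappa}=1+\int\frac{(\kappa^{(j)}-\bar\kappa)^2}{\bar\kappa}\le1+\frac{32}d.$$
Subharmonicity and the Cauchy–Schwarz inequality now give
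$$\mathbb Eg(x+bN)\le\int g\prod_j\kappa^{(j)}\le e^{16}\|g(Y)\|_2\le\frac{C\sqrt d}\alpha\qquad(|b|=B),\tag{13}$$
where the last step uses Lemma 5, Lemma 2 and (3).

Let $w_1,w_2,\dots$ be the zeros of the polynomial $b\mapsto f(x+bN)$, listed with multiplicity. There are at most $n$, and none is zero, since $f(x)\ne0$. Jensen's formula reads
$$\frac1n\sum_l\ln^+\frac B{|w_l|}=\frac1{2\pi}\int_0^{2\pi}\ln\frac{g(x+Be^{it}N)}{g(x)}\,dt.$$
By (13), the assumption $g(x)\ge c\sqrt d$ and the concavity of the logarithm, the expectation of this quantity is at most some $C_1=C_1(\alpha,c)$. Each zero with $|w_l|\le d^{1/8}$ contributes at least $\frac18\ln d$ to the sum. The expected number of such zeros is thus at most $8C_1n/\ln d$.

For real $b\in[1,1+\eta]$, factoring the polynomial gives
$$\ln^+\frac{g(x)}{g(x+bN)}\le\frac1n\sum_l\ln^+\frac{|w_l|}{|w_l-b|}\le\frac1n\sum_l\ln\Big(1+\frac2{|w_l-b|}\Big).$$
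The average of each summand over $b\in[1,1+\eta]$ is at most a constant $C_2(\eta)$, wherever $w_l$ lies. If $|w_l|>d^{1/8}\ge4$, the summand is at most $4d^{-1/8}$. Averaged over $b$, the expectation of the left side is therefore at most
$$\frac{8C_1C_2}{\ln d}+4d^{-1/8}.$$
Some $b$ does at least as well as the average. ∎

### A.5 Proof of Lemma 4

Choose $0<\delta\le1/100$ such that $\tau$ is supported in $[-1+\delta,1-\delta]$, and put $\eta=\delta/3$. Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on that interval.

*The noise.* Let the law of $\xi+N_1$ be Lebesgue measure on $[-1-2\delta,-1+2\delta]\cup[1-2\delta,1+2\delta]$, together with atoms at $\pm4$ of masses $\frac{1-8\delta}2\pm\frac\xi8$. Both masses exceed $\frac13$. This law has mean $\xi$, and $|N_1|\le5$.

For $b\in[1,1+\eta]$, the map $y\mapsto\xi+b(y-\xi)$ moves the atoms outward and moves points of the two intervals by at most $\delta$. So the law $\nu$ of $\xi+bN_1$ is supported in $[-5,5]$ and has density $1/b\ge\frac12$ on $\{1-\delta\le|y|\le1\}$. Consequently,
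$$\nu-\tfrac12(1-\chi(y))\,\mathbf 1_{[-1,1]}(y)\,dy$$
is a nonnegative measure, of mass $\mathbb E\chi(X_1)$ and first moment $\xi$.

Write this measure as $p_+\nu_++p_-\nu_-$, where $\nu_\pm$ are probability measures on the positive and negative half-lines, with means $m_\pm$. On each half-line, the measure has an atom of mass above $\frac13$ at distance at least $4$ from the origin, and its remaining mass is at most $4\delta$. Hence $3\le\pm m_\pm\le5$.

*The coupling.* Define
$$\chi_+(y)=\frac{(y-m_-)\chi(y)+\xi\tau(y)}{m_+-m_-},\qquad\chi_-(y)=\frac{(m_+-y)\chi(y)-\xi\tau(y)}{m_+-m_-}.$$
These functions are nonnegative, since $|\xi\tau|\le2\chi$. Direct computation gives
$$\chi_++\chi_-=\chi,\qquad m_+\chi_++m_-\chi_-=y\chi+\xi\tau,\qquad\mathbb E\chi_\pm(X_1)=p_\pm.\tag{14}$$
The last identity uses $p_++p_-=\mathbb E\chi(X_1)$, $p_+m_++p_-m_-=\xi$, $\mathbb E\tau(X_1)=1$ and the evenness of $\chi$.

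Given $X_1=y$, set $V_1=y$ with probability $1-\chi(y)$, and draw $V_1$ from $\nu_\pm$ with probability $\chi_\pm(y)$. By (14), $V_1$ has law $\nu$.

*The density.* The functions $\chi_\pm$ are supported in a fixed compact subset of $(-1,1)$. For small $|s|$, the variable $(1-s)X_1+sV_1$ therefore stays in $[-1,1]$. Its density with respect to the uniform law is
$$1-\chi(y)+\sum_\pm\int\frac1{1-s}\,\chi_\pm\Big(\frac{y-sz}{1-s}\Big)\,d\nu_\pm(z).$$
By Taylor's formula and (14), this equals
$$1+s\big(\chi+y\chi'-(y\chi+\xi\tau)'\big)+O(s^2)=1-s\xi\tau'+O(s^2).$$
The error is uniform in $y$, $\xi$ and $b$, because $|z|\le5$ and the first two derivatives of $\chi_\pm$ are bounded in terms of $\tau$ and $\chi$ alone. ∎
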